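# Near-Minimax Inference for Conditional Shapley Importance under a Gaussian Copula with Unknown Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for conditional Shapley importance rest on assumed convergence rates for the conditional means, which leaves open how many features, and how much collinearity, they can tolerate. We study this question for a known bounded predictor and features that follow a Gaussian copula with unknown continuous marginals. Let $D$ be the sum of the square roots of the latent variance inflation factors. Then $D\le p/\sqrt\lambda$, where $p$ is the dimension and $\lambda$ is the smallest eigenvalue of the latent correlation matrix. We construct a polynomial-time estimator with error $n^{-1/2}+D/n$, up to logarithmic factors, without smoothness, sparsity or knowledge of $D$. When $D$ is below $\sqrt n$ by a power of $\log n$, it gives an asymptotically valid interval of length $O(n^{-1/2})$, uniformly and including the null. We prove a matching lower bound when $p$ and $1/\lambda$ exceed a fixed power of $\log n$. In that range, up to logarithmic factors and in the worst case over predictors and marginals, root-$n$ inference is possible exactly when $p\le\sqrt{n\lambda}$, and consistent estimation exactly when $p\le n\sqrt\lambda$.

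## 1 Introduction

Conditional Shapley importance divides the variance of a prediction among dependent features. It appears as the Shapley effect in sensitivity analysis (Owen, 2014) and as conditional SAGE in machine learning (Covert et al., 2020). Computing it requires the law of the features given an arbitrary coalition, and a Gaussian copula is a standard model for these laws (Aas et al., 2021).

Gnasso (2026) combines this model with a one-step estimator and a Wald interval. That analysis keeps the dimension fixed and, like the one of Williamson and Feng (2020), assumes an $o_P(n^{-1/4})$ nuisance rate. Gnasso names high dimension and near-collinearity as limitations, and compares the latter to weak overlap in causal inference. This raises two questions. When can the nuisance rate be attained? And when it cannot, does some other method still give root-$n$ inference?

Existing results do not answer them. The nearest-neighbor estimators of Broto et al. (2020) have rates that deteriorate with the number of conditioning variables. Whitehouse et al. (2026) treat the marginal value function, and the minimax rates for Shapley values in arXiv:2612.43029 concern an unknown labeling rule under a known input law. Zhang and Janson (2020) give lower confidence bounds for a leave-one-out importance when the conditional law is known or parametric.

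Two other lines of work suggest that the problem might be easy. Gaussian vectors can be imitated from $O(p)$ rows (Huang and Janson, 2020; Axelrod et al., 2022), although learning their law in total variation takes order $p^2$ rows (Ashtiani et al., 2020). Also, unknown marginals cost little in estimating latent correlations (Klaassen and Wellner, 1997; Liu et al., 2012; arXiv:2612.30003). We find that for conditional importance the marginals have a large cost, in which dimension and collinearity multiply.

The contribution of the paper is threefold. Throughout, the predictor is known and bounded, and the Gaussian copula is correctly specified.

1. Every conditional value function can be estimated with mean squared error $D/n$, up to logarithms (Theorem 1). Hence the sample size needed is nearly linear in $p$ and in $\lambda^{-1/2}$.
2. The resulting one-step estimator has a remainder of the same order. This gives coverage under an explicit condition on $D$ in place of an assumed nuisance rate (Theorem 2).
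3. When $p$ and $1/\lambda$ are at least polylogarithmic, the rate $n^{-1/2}+\min\{1,p/(n\sqrt\lambda)\}$ is minimax up to logarithms, both for estimation and for interval length. The lower bound holds even if the copula is revealed to the statistician (Theorem 3).

Section 2 fixes notation and Section 3 defines the estimator. Section 4 states the theorems with proof sketches, and Section 5 discusses limitations. Full proofs are in the supplementary material.

## 2 Background

### 2.1 Conditional Shapley importance

We observe $n$ independent copies of $X\in\mathbb R^p$ and can evaluate a prediction function $f$. For $S\subseteq[p]$, put $v_S(x)=\mathbb E[f(X)\mid X_S=x_S]$. Let $\mathbb E_S$ average over the set $S$ of predecessors of $j$ in a uniformly random ordering of $[p]$. The target is
$$
\Psi_j=\mathbb E\,\Psi_j^{\rm loc}(X),\qquad 
\Psi_j^{\rm loc}(x)=\mathbb E_S\big[(f(x)-v_S(x))^2-(f(x)-v_{S\cup\{j\}}(x))^2\big].
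$$
Equivalently, $\Psi_j=\mathbb E_S\mathbb E(v_{S\cup\{j\}}(X)-v_S(X))^2$. Write $\nu_j^2=\operatorname{Var}\Psi_j^{\rm loc}(X)$.

### 2.2 Gaussian copulas and variance inflation

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. In the Gaussian copula model the marginal distribution functions $F_k$ are continuous, and the latent vector with coordinates $Z_k=\Phi^{-1}(F_k(X_k))$ has law $\mathcal N(0,R)$. The $k$th variance inflation factor is $(R^{-1})_{kk}=1/\operatorname{Var}(Z_k\mid Z_{-k})$. Define
$$
D=\sum_{k=1}^p\sqrt{(R^{-1})_{kk}},\qquad\text{so that}\qquad p\le D\le p/\sqrt{\lambda_{\min}(R)}.
$$
Let $\mathcal G(p,\lambda)$ be the class of such laws with $\lambda_{\min}(R)\ge\lambda$.

We write $\ell=\log n$ and $\|z\|_W^2=z^\top Wz$. The letters $c,C$ denote positive absolute constants, and $n$ is larger than an absolute constant.

## 3 Methods

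Put $N=\lfloor n/\ell^3\rfloor$ and $r=\lceil3\log_2n\rceil+2$. Set aside a *reference* batch of $N$ rows, $r$ *calibration* batches of $N$ rows each, and $2N$ *donor* rows. The remaining $n'=n(1-o(1))$ rows are used for evaluation.

### 3.1 Calibrated scores

Normal scores have errors of order $n^{-1/2}$, which is too much in the thin directions of a nearly singular law. We use the collinearity itself to correct them.

Let $b_k(x)\in\{0,\dots,N\}$ be the number of reference values in column $k$ that are at most $x$. Put
$$
q_b=\Phi^{-1}\Big(\frac{b+1}{N+2}\Big),\qquad d_b=1+\min(b,N-b),\qquad K=\ell^7 .
$$
Let $\mathcal E$ be the set of sequences $(e_b)_{b=0}^N$ satisfying
$$
|e_b|\le \frac{K}{\sqrt{d_b}},\qquad |e_b-e_{b'}|\le \frac{K\sqrt{|b-b'|}}{\min(d_b,d_{b'})}.
$$
Let $\mathcal T$ be the set of nondecreasing sequences $q+e$ with $e\in\mathcal E$ and $\sum_bq_be_b=0$.

Set $\gamma_s=2^{1-s}n$ and $W_1=I/n$. In round $s=1,\dots,r$, take calibration batch $s$, put $b_{ik}=b_k(X_{ik})$, and solve the convex quadratic program
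$$
\min_{t_1,\dots,t_p\in\mathcal T,\ \tilde z_i\in\mathbb R^p}\ \sum_{i=1}^N\|\tilde z_i\|_{W_s}^2
\quad\text{subject to}\quad |\tilde z_{ik}-t_k(b_{ik})|\le K/d_{b_{ik}}. \tag{1}
$$
Then set $W_{s+1}=(N^{-1}\sum_i\tilde z_i\tilde z_i^\top+\gamma_{s+1}I)^{-1}$. Keep the scores $T_k=t_k\circ b_k$ from round $r-1$ and the imputed rows $\tilde z_i$ from round $r$.

Choosing transformations to minimize a variance goes back to additive principal components (Donnell et al., 1994). The gradual refinement of $W_s$ resembles the recursive preconditioning of Kamath et al. (2019).

### 3.2 A conditional sampler built from donors

Fix $S$ and order the coordinates so that $S$ comes first. Regress column $k$ of the imputed rows on the earlier columns, without intercept. Let $\hat\sigma_k^2$ be the residual sum of squares divided by $N-k+1$, and put $w_k=\hat\sigma_k/\ell^4$. Divide the imputed rows into $\lfloor N/m\rfloor$ blocks of $m=p\lceil\ell^2\rceil$ rows.

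A *run* at $x_S$ picks a block $\tilde G$ uniformly, sets $Y_S=x_S$, and repeats the following for $k=|S|+1,\dots,p$.

1. Put $u=(T_l(Y_l))_{l<k}$. Using $\tilde G$, compute the least-squares prediction $\hat\mu_k$ of column $k$ at $u$, and the leverage $\hat h_k=u^\top(\tilde G_{<k}^\top\tilde G_{<k})^{-1}u$.
2. Put $\hat s_k^2=\hat\sigma_k^2\max(1-\hat h_k,1/2)$. Draw $g_k\sim\mathcal N(0,1)$ and set $y_k=\hat\mu_k+(\hat s_k^2-w_k^2)^{1/2}g_k$.
3. Read new donor rows until one is accepted, and let $Y_k$ be its $k$th entry. A row whose $k$th entry is $\xi$ is accepted with probability
$$
\exp\Big\{-\frac{1-w_k^2}{2w_k^2}\Big(T_k(\xi)-\frac{y_k}{1-w_k^2}\Big)^2\Big\}. \tag{2}
$$

The run returns $f(Y)$. It returns $0$ if it needs more than $N$ donors or if some step is undefined. Let $\hat v_S(x)$ be the average of $N$ independently randomized runs, the $i$th starting at donor $i$, and put $\hat v_{[p]}=f$.

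As in hot-deck imputation (Andridge and Little, 2010), every simulated coordinate is an observed value. This is why no regularity of $f$ or of the marginals is needed.

### 3.3 One-step estimator

For each evaluation row $X_i$, draw its own $n$ independent predecessor sets $S_{i1},\dots,S_{in}$ of $j$. With fresh randomization in each call of $\hat v$, put
$$
\hat U_i=\frac1n\sum_{a=1}^n\Big[(f(X_i)-\hat v_{S_{ia}}(X_i))^2-(f(X_i)-\hat v_{S_{ia}\cup\{j\}}(X_i))^2\Big].
$$
Let $\hat\Psi_j$ and $\hat\nu_j$ be the mean and standard deviation of the $\hat U_i$. The procedure solves $O(\log n)$ convex quadratic programs of polynomial size. Apart from these, it uses polynomially many arithmetic operations and evaluations of $f$.

## 4 Theory

**Assumption 1 (Copula).** $X$ has continuous marginals and a Gaussian copula with nonsingular $R$.

**Assumption 2 (Predictor).** $f$ is a known measurable function with $|f|\le1$.

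The dimension, the law and the predictor may all change with $n$.

### 4.1 Rates and coverage

**Theorem 1 (Value functions).** *Under Assumptions 1–2, for a new observation $X$,*
$$
\max_{S\subseteq[p]}\mathbb E\big(\hat v_S(X)-v_S(X)\big)^2\le \ell^C D/n .
$$

*Sketch.* Program (1) recovers the latent rows, up to column scales, with mean squared Mahalanobis error about $D/n$. In a run, the leverage correction makes the error of the fitted regression part of the noise being simulated. A run is therefore within squared Hellinger distance about $D/n$ of an essentially unbiased sampler. It consumes about $D$ donors, so the sample supports about $n/D$ independent runs. See Sections S1–S2.

**Theorem 2 (Expansion and coverage).** *Under Assumptions 1–2,*
$$
\hat\Psi_j-\Psi_j=\frac1{n'}\sum_{i}\big(\Psi_j^{\rm loc}(X_i)-\Psi_j\big)+\rho_n,\qquad \mathbb E|\rho_n|\le\ell^CD/n ,
$$
*where the sum is over evaluation rows. In particular, $\mathbb E|\hat\Psi_j-\Psi_j|\le Cn^{-1/2}+\ell^CD/n$. Moreover:*

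*(i) If $\ell^CD=o(\nu_j\sqrt n)$, the coverage of $\hat\Psi_j\pm z_{1-\alpha/2}\hat\nu_j/\sqrt{n'}$ tends to $1-\alpha$.*

*(ii) The interval $\hat\Psi_j\pm(z_{1-\alpha/2}\hat\nu_j+1/\ell)/\sqrt{n'}$ has coverage at least $1-\alpha-o(1)$, uniformly over all predictors and laws with $D\le\sqrt n/\ell^{C+2}$, including those with $\Psi_j=0$.*

*Sketch.* Given the training data, the bias is an average of differences of the squared errors in Theorem 1. Widening the interval to handle the null follows Verdinelli and Wasserman (2024). See Section S3.

### 4.2 Lower bound

**Theorem 3 (Optimality).** *For each $p$ there is a predictor $f_p:\mathbb R^p\to\{-1,0,1\}$ with the following property. If $p\ge\ell^C$ and $0<\lambda\le\ell^{-C}$, then*
$$
\inf_{\tilde\Psi}\ \sup_{P\in\mathcal G(p,\lambda)}\mathbb E|\tilde\Psi-\Psi_1|\ \ge\ c\Big(\frac1{\sqrt n}+\min\Big\{1,\frac{p}{\ell^C\,n\sqrt\lambda}\Big\}\Big).
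$$
*The same bound holds for the largest expected length of any interval with coverage at least $0.95$ over $\mathcal G(p,\lambda)$. Both bounds hold even if the procedure is given $R$.*

*For every $\gamma>0$ there are also $p_\gamma,n_\gamma$ such that these conclusions hold for $p\ge p_\gamma$, $n\ge n_\gamma$ and $\lambda\le n^{-\gamma}$, with $n^\gamma$ in place of $\ell^C$.*

*Sketch.* Suitable marginals reveal the predictor, as a function of $Z$, only on the product of the observed coordinate values. In the tails of a nearly low-rank block, any two such points that lie close to each other and to the low-rank subspace differ in few coordinates. We plant two functions that cannot be distinguished on those points but respond differently when many coordinates are resampled. See Section S4.

*Remark 1 (Overlap).* The ratio $D/n$ gives a quantitative form to the analogy with weak overlap. Coordinate $k$ needs a donor within its conditional standard deviation $(R^{-1})_{kk}^{-1/2}$. Up to logarithms, the region with no such donor has probability $(R^{-1})_{kk}^{1/2}/n$, and $D/n$ is the sum of these probabilities.

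*Remark 2 (Classes indexed by $D$).* For $p\ge\ell^C$ and $D_0\ge2p$, the minimax rate over $\{D\le D_0\}$ is likewise $n^{-1/2}+\min(1,D_0/n)$ up to logarithms, for the worst bounded predictor. If $D_0\le\sqrt n$, use the first term of Theorem 3, which is proved at $R=I$. Otherwise apply the theorem with $p'=\lceil\ell^C\rceil$ and $\sqrt\lambda=2p'/D_0$, and append independent features that $f$ ignores.

## 5 Discussion and Limitations

*Moderate collinearity.* For bounded $f$, Theorem 2 rules out a breakdown at any fixed nonsingular $R$. At correlation $0.9$, Gnasso (2026, Section S5) reports standard deviations $0.51,0.46,0.46$ against standard errors $0.29,0.21,0.15$. Permutation noise may explain this gap. In that design feature 1 contributes $8.41$ or $0.76$, according to its position relative to feature 2. Sharing 30 permutations within each of three folds would add noise with standard deviation $3.825/\sqrt{90}\approx0.40$, giving totals $0.50,0.45,0.43$. We have not checked the code. Section 3.3 avoids the effect by drawing permutations separately for each row.

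*Scope.* The copula must be correctly specified, and $f$ must be fixed or trained on independent data. The logarithmic factors are large and unoptimized, and we make no claim about performance at moderate $n$.

*Remaining cases.* The lower bound uses an artificial predictor and irregular marginals, so smoothness assumptions may permit faster rates. We do not determine the minimax exponent for very small $p$, or for $\lambda$ bounded away from zero with $p\gg\sqrt n$.

# Supplementary Materials

Write $A\lesssim B$ for $A\le\ell^CB$. An event is *negligible* if its probability is at most $Ce^{-c\ell^2}$. A union of polynomially many negligible events is negligible.

Put $\delta=D/n$. Since $|\hat v_S|\le1$, in Sections S1–S2 we may assume $\delta\le\ell^{-C'}$ for as large an absolute constant $C'$ as we wish. Every quantity that is $\lesssim\delta$ is then $o(1)$, and $m\le N$. We use the standard fact that, outside a negligible event, the second-moment matrix of at least $p\ell^2$ centered Gaussian rows lies between one half and twice their covariance.

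## S1 Accuracy of the calibrated scores

*Step 1: the truth is feasible.* Fix a column, and let $b(z)$ be the label of the latent value $z$. By Bernstein's inequality and a union bound, the following holds in each batch of $N$ rows outside a negligible event. All latent values lie in $[-\ell,\ell]$, and every interval of probability $\pi$ contains a number $M$ of them with
$$
|M-N\pi|\le C\ell^2\sqrt{1+\min(M,N\pi)}. \tag{S1}
$$
From now on, condition on a reference batch with these properties in every column.

For $|z|,|z'|\le\ell$, write $b=b(z)$, $b'=b(z')$ and $d=\min(d_b,d_{b'})$. By (S1), $\eta(z)=\Phi(z)-\Phi(q_b)$ satisfies
$$
|\eta(z)|\le C\ell^2\sqrt{d_b}/N,\qquad |\eta(z)-\eta(z')|\le C\ell^2\sqrt{|b-b'|+1}/N .
$$
We claim that $\epsilon(z)=z-q_b$ satisfies
$$
|\epsilon(z)|\le C\ell^{7/2}/\sqrt{d_b},\qquad |\epsilon(z)-\epsilon(z')|\le C\ell^6\sqrt{|b-b'|+1}/d. \tag{S2}
$$
For $i=1,2$, the $i$th derivative of $\Phi^{-1}$ at $u$ is bounded by $C\min(u,1-u)^{-i}$. The first bound in (S2) follows from $|\epsilon|\le2\ell$ if $d_b\le\ell^5$, and from the mean value theorem otherwise. The second follows from the first if $d\le\ell^5$ or $|b-b'|\ge d$. In the remaining case, the derivative bounds give
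$$
|\epsilon(z)-\epsilon(z')|\le C\frac Nd|\eta(z)-\eta(z')|+C\frac{N}{d^2}|\eta(z)|\,|b-b'|,
$$
which suffices.

Choose $z_b\in[-\ell,\ell]$ with label $b$, and put $a=\sum_bq_b^2/\sum_bq_bz_b$. Since $\sum_bq_b^2\asymp N$, (S2) gives $|a-1|\le C\ell^{9/2}/\sqrt N$. The sequence $t^*(b)=az_b$ is increasing, and $t^*-q$ is orthogonal to $q$. By (S2) and $|q_b-q_{b'}|\le C|b-b'|/d$, we have $t^*\in\mathcal T$ and
$$
|t^*(b(z))-az|\le K/d_{b(z)}\qquad(|z|\le\ell).
$$

Henceforth we replace each latent $Z_k$ by $a_kZ_k$, where $a_k$ is the value of $a$ in column $k$. Let $\Sigma$ be the new covariance and $\Omega=\Sigma^{-1}$. Then $\sum_k\Omega_{kk}^{1/2}\le2D$. Outside a negligible event, the true rows together with $(t_k^*)$ are feasible in (1).

View $T_k$ as a function of the latent value, and put
$$
\Delta_k(z)=T_k(z)-z,\qquad \omega(z)=1/(N\phi(z)).
$$
For $|z|\le\ell/2$ and $|z'-z|\le1/\ell$, (S1) and the Gaussian tail bound give $1/d\lesssim\omega(z)$ and $|b-b'|\lesssim1+|z'-z|/\omega(z)$. Since $t_k-t_k^*\in2\mathcal E$, it follows that
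$$
|\Delta_k(z)|\lesssim\sqrt{\omega(z)},\qquad 
|\Delta_k(z')-\Delta_k(z)|\lesssim\sqrt{\omega(z)|z'-z|}+\omega(z). \tag{S3}
$$

*Step 2: a summation inequality.* Suppose $|\sum_{b\in I}\xi_b|\lesssim\sqrt{|I|}$ for every integer interval $I$. Then
$$
\sup_{e\in\mathcal E}\Big|\sum_b\xi_be_b\Big|\lesssim1. \tag{S4}
$$
To see this, split the labels into $O(\ell)$ intervals on which $2^j\le d_b<2^{j+1}$. Bisect each repeatedly, approximating $e$ on each piece by its value at the left endpoint. At the level where pieces have length about $2^i$, there are $O(2^{j-i})$ pieces, and the approximation changes by $O(K2^{i/2-j})$ on each. That level contributes $\lesssim2^{j-i}\cdot K2^{i/2-j}\cdot2^{i/2}=K$. The initial constant approximation obeys the same bound, and there are $O(\ell^2)$ levels in all.

*Step 3: one round.* Condition on the earlier rounds, and suppose $W=W_s\preceq8\Omega$. Put $E_i=\tilde z_i-Z_i$. Feasibility of the truth gives
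$$
\sum_i\|E_i\|_W^2\le-2\sum_k\sum_i(WZ_i)_kE_{ik}. \tag{S5}
$$
Since $W\Sigma W\preceq64\Omega$, Gaussian regression gives $(WZ_i)_k=\alpha_kZ_{ik}+\beta_kg_{ik}$ with $|\alpha_k|+|\beta_k|\le C\Omega_{kk}^{1/2}$. Here $(g_{ik})_i$ is standard normal and independent of column $k$. Also $E_{ik}=e_k(b_{ik})+O(K/d_{b_{ik}})$, where $e_k=t_k-t_k^*\in2\mathcal E$ is orthogonal to $q$.

Fix $k$, and let $n_b$ count the rows with label $b$. Applying (S1) to both batches gives $|\sum_{b\in I}(n_b-1)|\lesssim\sqrt{|I|}$. In particular $\sum_i1/d_{b_{ik}}\lesssim1$, which controls the terms $O(K/d_{b_{ik}})$. For the terms involving $e_k$, apply (S4) to
$$
\xi_b=\sum_{i:b_{ik}=b}g_{ik}\qquad\text{and}\qquad 
\xi_b'=q_b(n_b-1)+\sum_{i:b_{ik}=b}(Z_{ik}-q_b).
$$
The first sequence satisfies the hypothesis outside a negligible event, by Gaussian tails. The second satisfies it by Abel summation and $|Z_{ik}-q_b|\lesssim d_b^{-1/2}$. Orthogonality to $q$ gives $\sum_b\xi'_be_k(b)=\sum_iZ_{ik}e_k(b_{ik})$. Thus column $k$ contributes $\lesssim\Omega_{kk}^{1/2}$ to (S5), and outside a negligible event
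$$
N^{-1}\sum_i\|E_i\|_{W_s}^2\lesssim\delta. \tag{S6}
$$

*Step 4: all rounds.* We show by induction that
$$
\tfrac18(\Sigma+\gamma_sI)\preceq W_s^{-1}\preceq8(\Sigma+\gamma_sI).
$$
This holds for $s=1$ because $\|\Sigma\|\le2p\le n$. If it holds for $s$, then (S6) shows that $B=N^{-1}\sum_iE_iE_i^\top$ satisfies $B\preceq o(1)(\Sigma+\gamma_{s+1}I)$. The case $s+1$ then follows from
$$
\tfrac14\Sigma-B\preceq N^{-1}\sum_i\tilde z_i\tilde z_i^\top\preceq4\Sigma+2B .
$$
Since $\operatorname{tr}\Omega\le4D^2\le n^2$, we have $\gamma_{r-1}\le n^{-2}\le\lambda_{\min}(\Sigma)$. So $W_s\succeq\Omega/16$ in the last two rounds. In each of them, outside a negligible event,
$$
N^{-1}\sum_i\|\tilde z_i-Z_i\|_\Omega^2\lesssim\delta. \tag{S7}
$$

*Step 5: new rows.* For $t\in\mathcal T^p$, put $t(X)=(t_k(b_k(X_k)))_k$ and $\psi_t(X)=1\wedge\|t(X)-Z\|_\Omega^2$. In round $r-1$,
$$
\|T(X_i)-\tilde z_i\|_\Omega\le\sum_k\Omega_{kk}^{1/2}K/d_{b_{ik}},
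$$
and the average of the right side is $\lesssim\delta$. By (S7) and $1\wedge u^2\le |u|$, the empirical mean of $\psi_T$ is $\lesssim\delta$.

The map $u\mapsto1\wedge\|u\|_\Omega^2$ is 2-Lipschitz for $\|\cdot\|_\Omega$. Gaussian symmetrization and the Sudakov–Fernique inequality therefore give
$$
\mathbb E\sup_t\Big(\mathbb E\psi_t-\frac1N\sum_i\psi_t(X_i)\Big)\le\frac CN\,\mathbb E\sup_t\sum_i\langle\Gamma_i,t(X_i)\rangle,
$$
with independent $\Gamma_i\sim\mathcal N(0,\Omega)$. The last supremum splits over columns. The part involving $q$ has mean zero, and by (S4) column $k$ contributes $\lesssim\Omega_{kk}^{1/2}$. Hence, for a new latent row $Z$ and $\Delta(z)=(\Delta_k(z_k))_k$,
$$
\mathbb E\big[1\wedge\|\Delta(Z)\|_\Omega^2\big]\lesssim\delta. \tag{S8}
$$

## S2 Proof of Theorem 1

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $|f|\le1$ and $0\le\psi\le1$,
$$
(\mathbb E_Pf-\mathbb E_Qf)^2\le4H^2,\qquad \mathbb E_Q\psi\le2\mathbb E_P\psi+2H^2. \tag{S9}
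$$
The first lemma is a truncated form of a known chain inequality; compare Jayram (2009).

**Lemma S1.** *Let $P,Q$ be laws of a finite sequence with conditional densities $p_k>0$ and $q_k$. Let $H_k$ be the Hellinger distance between these densities given the past. Then $H^2(P,Q)\le C\varepsilon$, where $\varepsilon=\mathbb E_P[1\wedge\sum_kH_k^2]$.*

*Proof.* Put $V_k=\prod_{l\le k}(q_l/p_l)^{1/2}$. Let $Q'$ follow $Q$ at step $k$ as long as $\max_{l<k}V_l\le2$ and $\sum_{l\le k}H_l^2\le1$, and follow $P$ thereafter. Let $V'=(dQ'/dP)^{1/2}$. Before the switch, the conditional $P$-mean of $V_{k-1}-V_k$ is $V_{k-1}H_k^2/2\le H_k^2$. Hence $H^2(P,Q')=2(1-\mathbb E_PV')\le2\varepsilon$.

A switch implies $V'>2$ or $\sum_kH_k^2>1$. The first event has $Q'$-probability at most $4\mathbb E_P(V'-1)^2\le8\varepsilon$. The second has $Q'$-probability at most $6\varepsilon$ by (S9). Thus $H^2(Q,Q')\le28\varepsilon$, and the triangle inequality finishes the proof. ∎

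**Lemma S2.** *Apply (2) in column $k$ with parameters $y$ and $0<w\le\ell^{-3}$. Let $\alpha$ be the acceptance probability and $Q$ the latent law of the accepted value. For any $z,y^\circ$ with $|z-y^\circ|\le\ell w$,*
$$
H^2\big(Q,\mathcal N(y^\circ,w^2)\big)+\Big(1\wedge\frac1{N\alpha}\Big)\lesssim\beta:=\frac{(y-y^\circ-\Delta_k(z))^2}{w^2}+\frac{\omega(z)}w .
$$

*Proof.* We may assume that $\beta$ is below a large negative power of $\ell$. Then $\omega(z)\le w$ and $|z|\le\sqrt{2\ell}$. On the window $|u-z|\le3\ell w$, (S3) gives
$$
|T_k(u)-y-(u-y^\circ)|\lesssim w\sqrt\beta,\qquad |T_k(u)^2-u^2/a_k^2|\lesssim\sqrt\beta .
$$
The exponent in (2) equals
$$
\frac{T_k(u)^2}2-\frac{(T_k(u)-y)^2}{2w^2}-\frac{y^2}{2(1-w^2)} .
$$
On the window, the donor density times (2) is therefore
$$
A\exp\big\{-(u-y^\circ)^2/(2w^2)+O(\ell^C\sqrt\beta)\big\},\qquad A=a_k^{-1}\phi\big(y/\sqrt{1-w^2}\big)\asymp\phi(z).
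$$
Its integral over the window is of order $w\phi(z)\ge1/(N\beta)$, which gives the bound on $\alpha$.

Outside the window, monotonicity of $T_k$ gives $|T_k(u)-y/(1-w^2)|\ge1.8\,\ell w$, so (2) is at most $e^{-\ell^2}$. The normal law also has negligible mass there. Normalizing and using $\beta\ge1/N$ gives the Hellinger bound. ∎

We now prove the theorem for $S\ne[p]$.

*Step 1: an oracle sampler.* Let $\sigma_k^2=\operatorname{Var}(Z_k\mid Z_{<k})\ge1/\Omega_{kk}$, and let $G$ contain the true latent rows of the chosen block. The oracle starts from the true latent $z_S$ and draws
$$
z_k\sim\mathcal N(\mu_k,s_k^2),\qquad s_k^2=\sigma_k^2\max(1-h_k,1/2),
$$
where $\mu_k$ and $h_k$ are the prediction and leverage computed from $G$ at $z_{<k}$.

Given $G_{<k}$ and $z_{<k}$, the regression errors in column $k$ are still independent $\mathcal N(0,\sigma_k^2)$. So $\mu_k$ is normal, centered at the true conditional mean, with variance $\sigma_k^2h_k$. Whenever $h_k\le1/2$, it follows that $z_k$ has exactly the true conditional law.

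Whiten by the Cholesky factor of $\Sigma$. This preserves leverages and divides the $k$th prediction residual by $\sigma_k$. In these coordinates let $L$ be the Cholesky factor of $G^\top G/m$, and put $\zeta=L^{-1}z$. Then
$$
z_k-\mu_k=L_{kk}\zeta_k,\qquad h_k=\|\zeta_{<k}\|^2/m. \tag{S10}
$$
Outside a negligible event, $LL^\top$ has eigenvalues in $[1/2,2]$. In that case $\|\zeta\|^2$ is at most twice a $\chi_p^2$ variable, so $\{\max_kh_k>1/2\}$ is negligible. Given $G$, the vector $z_S$ is standard normal, and the later $\zeta_k$ are martingale differences with variance at most 2. On the same event, therefore,
$$
\mathbb E[zz^\top\mid G]\preceq CI\qquad\text{in whitened coordinates}. \tag{S11}
$$

Couple the oracle with the process that uses the true conditional law once a leverage exceeds $1/2$. This shows that the oracle path is within negligible total variation of a true latent row, and that its law does not depend on $T$.

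Let $\bar v^\circ(X)$ be the oracle's mean value of $f$ given the blocks, averaged over blocks. The blocks are independent, and the same coupling controls the bias. Thus
$$
\mathbb E(\bar v^\circ(X)-v_S(X))^2\le2m/N+Ce^{-c\ell^2}\lesssim\delta. \tag{S12}
$$

*Step 2: perturbation of the regressions.* On matrices with eigenvalues in $[1/4,4]$, the Cholesky map is Lipschitz in Frobenius norm with an absolute constant. Indeed, along a segment $\Gamma=LL^\top$, the matrix $L^{-1}\dot L$ is the lower-triangular part of $L^{-1}\dot\Gamma L^{-\top}$ with its diagonal halved.

Apply this to all $N$ rows. With (S7) and chi-square concentration, outside a negligible event,
$$
\sum_k(\hat\sigma_k/\sigma_k-1)^2\lesssim\delta. \tag{S13}
$$
In particular $w_k\asymp\sigma_k/\ell^4$. On this event the oracle can be realized as
$$
y_k^\circ=\mu_k+(s_k^2-w_k^2)^{1/2}g_k,\qquad z_k\sim\mathcal N(y_k^\circ,w_k^2).
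$$
Evaluate the quantities of the actual sampler along this oracle path, with the same $g_k$. Let $\beta_k$ be the bound in Lemma S2 for $(y_k,y_k^\circ,z_k,w_k)$. We claim that
$$
\mathbb E\Big[1\wedge\sum_{k>|S|}\beta_k\Big]\lesssim\delta. \tag{S14}
$$

Outside a negligible event, $|g_k|\le\ell$ and $|z_k-y_k^\circ|\le\ell w_k$ for all $k$. Then
$$
|y_k-y_k^\circ-\Delta_k(z_k)|\le\big|(z_k-\mu_k)-(T_k(z_k)-\hat\mu_k)\big|+C\ell|\hat s_k-s_k|. \tag{S15}
$$
Whiten again, and let $e=\|\tilde G-G\|_F^2/m$. By (S7), the mean of $e$ over blocks is $\lesssim\delta$. Blocks with $e>c$ therefore contribute $\lesssim\delta$ to (S14).

For the other blocks, the Cholesky factor $\tilde L$ of $\tilde G^\top\tilde G/m$ satisfies $\|\tilde L-L\|_F^2\le Ce$. Put $\tilde\zeta=\tilde L^{-1}(z+\Delta)$, with $\Delta$ also whitened. By (S10),
$$
\sum_k\big(\hat h_k^{1/2}-h_k^{1/2}\big)^2\le(p/m)\|\tilde\zeta-\zeta\|^2 .
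$$
Moreover, $\max(1-h,1/2)^{1/2}$ is a Lipschitz function of $h^{1/2}$. Combining these facts with (S10), (S13) and (S15), the first terms of the $\beta_k$ have sum
$$
\lesssim\delta+\|\Delta\|^2+\|M_1z\|^2+\|M_2z\|^2,
$$
where $M_1=\tilde L^{-1}-L^{-1}$ and $M_2=\operatorname{diag}(\tilde L)\tilde L^{-1}-\operatorname{diag}(L)L^{-1}$.

Both matrices have squared Frobenius norm at most $Ce$. Given the calibration data, the law of $z$ depends only on $G$, so (S11) bounds the expectation of the last two terms by $Ce$. The term $\|\Delta\|^2$, truncated at 1, is controlled by (S8) and the coupling in Step 1. Finally, in the unwhitened coordinates,
$$
\sum_k\sigma_k^{-1}\mathbb E[\omega(Z_k);|Z_k|\le\ell]\le\frac{C\ell}N\sum_k\sigma_k^{-1}\lesssim\delta .
$$
By the same coupling this controls the second terms of the $\beta_k$, which proves (S14).

*Step 3: bias and donor consumption.* Give a run an infinite stream of independent donors. Let $\tau$ be the number it reads, and let $\bar v(X)$ be its mean output given $X$ and the calibration data. Apply Lemmas S1 and S2 conditionally on these data, the block and $(g_k)$. By (S14), the expected squared Hellinger distance between the actual and oracle paths is $\lesssim\delta$. Hence (S9) gives
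$$
\mathbb E(\bar v(X)-\bar v^\circ(X))^2\lesssim\delta. \tag{S16}
$$
Given the accepted values, the number of donors read at step $k$ is geometric with mean $1/\alpha_k$. By Jensen's inequality,
$$
N^{-1}\mathbb E[\tau\wedge N]\le\mathbb E\Big[1\wedge\sum_k(N\alpha_k)^{-1}\Big]\lesssim\delta. \tag{S17}
$$
For the last bound, transfer the expectation to the oracle path by (S9), and then use Lemma S2 and (S14).

*Step 4: averaging runs.* Condition on $X$ and the calibration data. Let $O_i$ be the output of run $i$ and $\tau_i$ its donor count. For $d<N$, the variable $O_i1\{\tau_i\le d\}$ is independent of $O_{i+d}$, so $|\operatorname{Cov}(O_i,O_{i+d})|\le2\mathbb P(\tau>d)$. Summing over lags gives $\operatorname{Var}(\hat v_S)\le5\mathbb E[\tau\wedge N]/N$. Stopping after $N$ donors changes the mean by at most $\mathbb P(\tau>N)\le\mathbb E[\tau\wedge N]/N$. Together with (S12), (S16) and (S17), this proves the theorem. ∎

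## S3 Proof of Theorem 2

*Step 1: remainder.* Let $e(S)$ be the mean squared error of $\hat v_S$ given the training data, and put $U_i=\Psi_j^{\rm loc}(X_i)$. Given those data, the differences $\hat U_i-U_i$ are independent and identically distributed. Since $\hat v_S$ sees only $X_S$, their mean is $\mathbb E_S[e(S)-e(S\cup\{j\})]$. Boundedness and Theorem 1 give
$$
\mathbb E(\hat U_i-U_i)^2\le C\big(\max_S\mathbb Ee(S)+1/n\big)\lesssim\delta .
$$
Hence $\mathbb E|\rho_n|\lesssim\delta+\sqrt{\delta/n}\lesssim\delta$.

*Step 2: standard error.* Let $\bar\nu$ be the sample standard deviation of the $U_i$. The last display gives $\mathbb E|\hat\nu_j-\bar\nu|\lesssim\sqrt\delta$. Since $|U_i|\le4$, we have $\mathbb E|\bar\nu^2-\nu_j^2|\le C\nu_j/\sqrt n$, and so $\mathbb E|\bar\nu-\nu_j|\le C/\sqrt n$. Therefore $\mathbb E|\hat\nu_j-\nu_j|/\sqrt{n'}\lesssim\delta$.

*Step 3: coverage.* In (i), the errors of Steps 1–2 are $o_P(\nu_j/\sqrt n)$, and the Berry–Esseen error $C/(\nu_j\sqrt n)$ tends to zero.

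In (ii), those errors are $o_P(1/(\ell\sqrt n))$ uniformly. If $\nu_j\ge\ell^{-2}$, apply the Berry–Esseen bound. Otherwise Chebyshev's inequality shows that the added margin alone gives coverage tending to one. ∎

## S4 Proof of Theorem 3

Notation in this section is local.

*Step 1: two priors.* Suppose that under two priors $\Psi_1$ lies in a common interval of length $\mu$, and that $\mathbb E_0\Psi_1-\mathbb E_1\Psi_1\ge0.4\mu$. Suppose also that the mixture laws of the data are within total variation $0.1$. Clip all outputs to the common interval. The two Bayes risks of any estimator then sum to at least $0.3\mu$.

A confidence interval $[A,B]$ with coverage $0.95$ satisfies $\mathbb E_0B\ge\mathbb E_0\Psi_1-0.05\mu$ and $\mathbb E_1A\le\mathbb E_1\Psi_1+0.05\mu$. Thus $\mathbb E_1(B-A)\ge0.2\mu$. It suffices to construct such priors.

*Step 2: hiding a function in the marginals.* We use additive secret sharing, in the spirit of Beimel et al. (2014). A *message* consists of a label $c\in\mathbb N$ and a finitely supported table $s:\mathbb N^p\to\mathbb Z_3$, where $\mathbb Z_3=\{-1,0,1\}$. Assign messages to the positive integers so that each message occurs infinitely often. If $\lfloor x_k\rfloor$ carries $(c_k,s_k)$ for each $k$, set
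$$
f_p(x)=\sum_ks_k(c_1,\dots,c_p)\pmod 3 .
$$
Set $f_p=0$ if some $x_k<1$.

Let $F:\mathbb R^p\to\{-1,0,1\}$ be constant on the cells of a fixed finite product partition into intervals. Independently for each cell $\mathbf c$, draw $(s_k(\mathbf c))_k$ uniformly subject to $\sum_ks_k(\mathbf c)=F(\mathbf c)$. Give interval $c$ of coordinate $k$ the message with label $c$ and with $s_k$ restricted to $\{\mathbf c:c_k=c\}$.

Reserve in advance successive ranges of integers for the successive intervals, each range containing all of the finitely many possible messages. Let $\lfloor X_k\rfloor$ be the first integer in the relevant range that carries the message. Let the fractional part of $X_k$ be the conditional quantile of $Z_k$ within its interval.

Then $X_k$ is a strictly increasing function of $Z_k$ with a continuous distribution function, and $f_p(X)=F(Z)$ almost surely. Any proper subset of the shares of a cell is uniformly distributed. So, given the latent sample, the law of the data depends on $F$ only through its restriction to the *sample grid* $\prod_k\{Z_{1k},\dots,Z_{nk}\}$.

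For the term $n^{-1/2}$, take $R=I$, fixed shares and $F=1\{z_1>t\}$. Let $\pi=\mathbb P(Z_1>t)$ be $1/4$ or $1/4+c/\sqrt n$. The data depend on $\pi$ only through $n$ Bernoulli variables, and $\Psi_1=\pi(1-\pi)$. Step 1 applies with $\mu\asymp n^{-1/2}$.

*Step 3: the copula.* Let $h$ be an integer between a large absolute constant and $\ell$. Put
$$
d=h^3,\qquad r=h^{20},\qquad \kappa=n^{5/h},\qquad \Lambda=\kappa r^2\ell^5\le\sqrt n .
$$
For $p\ge101r^2$ and $\lambda\le\Lambda^{-2}$, we construct priors with
$$
\mu\ge c\min\{1,\ p/(n\sqrt\lambda\,\Lambda^2)\}. \tag{S18}
$$
Taking $h=\lfloor\ell\rfloor$, or a large fixed $h>10/\gamma$, then proves the two forms of the theorem. By monotonicity of the classes, we may assume $\lambda\ge n^{-4}$.

Random sign vectors and Hoeffding's inequality give unit vectors $u_1,\dots,u_r\in\mathbb R^d$ with pairwise inner products at most $1/(2h)$ in absolute value. Any $h$ of them have Gram matrix $\succeq I/2$. With $\sigma=\ell^{-2}$, a *block* consists of the variables
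$$
Z_{al}=\sqrt{1-\lambda}\,\big(\sqrt{1-\sigma^2}\,G_0+\sigma\langle u_a,G\rangle\big)+\sqrt\lambda\,\xi_{al},\qquad a\le r,\quad l\le100r,
$$
where $G_0,G,\xi$ are independent standard Gaussians. Call $Z_{a1}$ the *leader* of group $a$. Without the $\xi$ terms, the vector of leaders lies in a subspace $V\subset\mathbb R^r$ of dimension at most $d+1$.

Use $J=\min\{n^2,\lfloor(p-1)/(100r^2)\rfloor\}$ independent blocks. Feature 1 and any remaining features are independent standard normals. Thus $R\succeq\lambda I$. Put
$$
\pi=\min\Big\{\frac1{100J},\frac1{n\sqrt\lambda\,\Lambda}\Big\},\qquad \mu=J\pi .
$$
Then (S18) holds, $\mu\le0.01$, and $\pi\ge1/(100n^2)$.

Choose $t\ge0$ so that $I=[t,t+1/(1+t))$ has normal probability $\pi$. Within distance $|I|$ of $I$, the normal density is at most $C\pi/|I|\le C\pi\sqrt\ell$. Cut $I$ into equal half-open intervals of length $w\in[r\ell^2\sqrt\lambda,\,2r\ell^2\sqrt\lambda]$. A *box* is a product of $r$ such intervals that meets $V$. A block is *active* if its vector of leaders lies in a box.

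*Step 4: the priors.* For a small $\varepsilon>0$, let $Y=\sum_a(-1)^{\lfloor z_{a1}/\varepsilon\rfloor}$ within a block, and put
$$
\chi=\operatorname{sign}(Y)\,1\{|Y|>h^9\}.
$$
Give each box of each block an independent uniform sign $\theta$. If exactly one block is active, use its $\chi$ and the sign of its box to define
$$
F_0=\operatorname{sign}(z_1)\,\theta\,|\chi|,\qquad F_1=\operatorname{sign}(z_1)\,\theta\,\chi .
$$
Otherwise put $F_0=F_1=0$. These functions are constant on the cells of a common finite product partition. Step 2 turns them into two priors on $\mathcal G(p,\lambda)$ with the same $R$.

*Step 5: indistinguishability.* We show that two events hold with probability $1-o(1)$.

First, no two rows share an interval in $h$ leader coordinates of one block. For given rows and coordinates, the difference vector is Gaussian with covariance $\succeq\sigma^2I/2$, so the probability is at most $(Cw/\sigma)^h$. The union bound is $n^2J(Crw/\sigma)^h\le n^4\kappa^{-h}=1/n$.

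Second, every box is touched by fewer than $hd$ rows, where a row *touches* $\prod_aI_a$ if its leader $a$ lies in $I_a$ for some $a$. The number of rows touching a given box is binomial with mean at most $Cnr\pi w\sqrt\ell\le1/\kappa$. It reaches $hd$ with probability at most $\kappa^{-hd}=n^{-5d}$. The boxes of a block correspond to sign patterns of fewer than $n^2$ affine functions on $V$. Hence there are at most $Jn^{2d+2}\le n^{2d+4}$ boxes in all, and the union bound tends to zero.

On these events, each box has at most $h(hd)^2=h^9$ sides that contain two or more sample values. Two points of the sample grid in one box therefore differ in at most $h^9$ leaders, and their values of $Y$ differ by at most $2h^9$. So all nonzero values of $\chi$ on the grid within a box agree. Their common sign can be absorbed into $\theta$, and the restrictions of $F_0$ and $F_1$ to the grid have the same law. By Step 2, the total variation between the data laws is $o(1)$.

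*Step 6: separation.* Write $F_i=\operatorname{sign}(z_1)B_i$. Let $Z,Z'$ be conditionally independent copies given $Z_S$. Feature 1 is independent of the others, so
$$
\Psi_1=\mathbb E_S\mathbb E\big(\mathbb E[B_i\mid Z_S]\big)^2=\mathbb E_S\mathbb E[B_i(Z)B_i(Z')]\in[0,\mu].
$$
Let $A$ be the event that a specified block is the only active one in both copies, with the same box. Averaging over the signs $\theta$ gives
$$
\mathbb E_0\Psi_1-\mathbb E_1\Psi_1=J\,\mathbb E_S\mathbb E\big[1_A(|\chi\chi'|-\chi\chi')\big]. \tag{S19}
$$

The set $S$ meets every group of this block with probability at least $1-r/(100r+1)\ge0.99$. Fix such an $S$. Outside a negligible event, three things hold:

- The leaders of $Z$ are within $3/\ell$ of one another.
- They are within $\ell\sqrt\lambda$ of the coordinates of a point of $V$.
- They are within $4\ell\sqrt\lambda$ of the leaders of $Z'$, by comparison with the shared member of each group.

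The first leader lies in $I$ at distance more than $3/\ell$ from its endpoints with probability $(1-o(1))\pi$. Some leader is within $4\ell\sqrt\lambda$ of a cut point with probability at most $C\pi r\ell\sqrt\lambda/w\le C\pi/\ell$. Independently, the other blocks are inactive in both copies with probability at least $1-2\mu$. Hence $\mathbb P(A\mid S)\ge0.97\pi$.

The distinct coordinates of $(Z,Z')$ have a joint density. By the Riemann–Lebesgue lemma for periodic functions, their signs $(-1)^{\lfloor\cdot/\varepsilon\rfloor}$ become uniform, mutually independent and independent of $A$ as $\varepsilon\to0$. In this limit the inner expectation in (S19) is $\mathbb P(A\mid S)\Gamma(S)$, where
$$
\Gamma(S)=\mathbb E|\chi\chi'|-\sum_{U\subseteq S}\hat\chi(U)^2\in[0,1]
$$
and $\hat\chi(U)$ are the Walsh coefficients of $\chi$ as a function of the leader signs.

We have $\mathbb E|\chi\chi'|\ge1-Ch^9/\sqrt r=1-C/h$. Since $\chi$ is odd, $\hat\chi(\emptyset)=0$, and every nonempty $U$ is contained in $S$ with probability at most $1/2$. Thus $\mathbb E_S\Gamma(S)\ge1/2-C/h$. The limit of (S19) is therefore at least $0.97\mu(0.49-C/h)>0.4\mu$. Fixing a sufficiently small $\varepsilon$ and applying Step 1 completes the proof. ∎
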